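# Competing risks without a copula assumption: identifiability and estimation under exclusion and spanning conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exclusion restrictions are known to identify nonparametric margins of competing risks when the copula is Archimedean and free of the covariates. We give an identifiability result that needs neither property. Each risk has its own covariate, and the covariates are independent of an unobserved type of arbitrary dimension. We require that a small change in duration can be reproduced, for all types at once, by reweighting the values of the covariate. This spanning condition must hold at all covariate values, or on an open set if the model is analytic in the covariates. It identifies a smooth joint distribution of the latent durations over the follow-up period, for any number of risks. With $K$ types it follows from an observable rank condition, which $K$ values of each covariate can meet. For linearly independent types with positive densities, fewer values leave a margin unidentified. For known $K$ we propose a matrix Kaplan–Meier estimator. If the rank condition holds at all positive durations, the initial hazards are nondegenerate and the survival functions have smoothness $\beta>1$, it estimates the margins at the rate $N^{-\beta/(2\beta+1)}$. This rate is minimax for every $K\ge2$.

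## 1 Introduction

Competing risks data reveal only the first of several durations and its cause. This does not determine the latent distributions (Cox, 1962; Tsiatis, 1975). The classical solutions restrict the form of the covariate effects or of the margins (Heckman and Honoré, 1989; Abbring and Van den Berg, 2003; Lee and Lewbel, 2013; Czado and Van Keilegom, 2023). Hiabu, Lo and Wilke (2023) leave the margins nonparametric and instead exclude one covariate from each risk. They identify the parameter of an Archimedean copula. Akhmedov (2026) extends this to categorical covariates, and Tedesco (2026) identifies an unknown Archimedean generator from a single exclusion. All three papers need a copula that is Archimedean and does not vary with the excluded covariates. With an unrestricted copula, Shih et al. (2026) identify ratios of covariate effects, but not the margins or the dependence.

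This paper shows that two exclusion restrictions, together with a relevance condition, can replace the copula model. The risks depend on each other through an unobserved type. Baseline hazards and covariate effects may differ across types, so the copula need not be Archimedean and even the sign of the dependence may change with the covariates. There are three main results.

- Theorem 1 identifies the joint survival function over the follow-up period among smooth models that satisfy a spanning condition. It covers finitely many nonparametric types under a rank condition. It also covers multivariate frailties with an arbitrary distribution, if the covariate effects are analytic and of full rank.
- Theorem 2 shows that the rank condition is essentially necessary for $K$ linearly independent types with positive densities and discrete covariates. Each covariate then needs $K$ values, and one exclusion is not enough.
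- Theorem 3 gives a closed-form estimator for $K$ types when the rank condition holds at all positive durations. It needs no derivative estimation. If the initial hazards are nondegenerate, its rate does not depend on $K$ and is minimax for $K\ge2$.

These results do not contain the Archimedean ones, which allow, for instance, a continuous frailty together with discrete covariates.

The closest ideas come from proximal inference. Miao et al. (2018) remove a latent confounder by inverting a matrix built from two proxies. Ying (2024) treats dependent censoring with two proxies and "bridge processes". Our spanning measures are analogues of these bridges, and the pairing of them in the proof of Theorem 1 is in the same spirit. Proxies, however, must be informative about the latent variable from time zero. Our covariates are independent of it and could be randomly assigned. They become informative only through the selection of survivors, so Ying's completeness condition fails at time zero. This degeneracy determines the rate in Theorem 3. Slow rates caused by behaviour near zero are familiar from the mixed proportional hazards model (Hahn, 1994; Horowitz, 1999). Our continuation argument is also related to the recovery of a covariance function from a band around its diagonal (Descary and Panaretos, 2019; Delaigle et al., 2021). Here the band has width zero.

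Section 2 states the assumptions and Section 3 proves identifiability. Section 4 treats estimation. Section 5 works through an example.

## 2 The model

Let $T_1,T_2>0$ be latent durations, with $T=\min\{T_1,T_2\}$ and $\Delta=\operatorname{argmin}_jT_j$. The follow-up period is normalised to $[0,1]$. We observe covariates $z=(z_1,z_2)$, the duration $\min\{T,1\}$, and $\Delta$ if $T\le1$. The covariates take values in $\mathcal Z_1\times\mathcal Z_2$, with $\mathcal Z_j\subseteq\mathbb R^{d_j}$, and every nonempty relatively open subset has positive probability. They may be discrete. Further covariates that affect both risks can be conditioned on. The object of interest is
$$H(s,t;x,y)=\Pr(T_1>s,\,T_2>t\mid z_1=x,\,z_2=y).$$

**Assumption 1** (Exclusion restrictions). *(i) There is a type $V$, independent of $z$, with distribution $G$ on an arbitrary measurable space, such that*
$$H(s,t;x,y)=\int S_1(s;x,v)\,S_2(t;y,v)\,G(dv). \tag{1}$$
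*The $S_j$ are jointly measurable and are survival functions in their first argument. (ii) The functions $H$, $\partial H/\partial s$ and $\partial H/\partial t$ are continuous on $(0,1)^2\times\mathcal Z_1\times\mathcal Z_2$.*

Part (i) holds whenever each $T_j$ is a function of $z_j$ and of unobservables that are independent of $z$, because $V$ may collect all unobservables. It implies that the margins $S_1(s;x)=H(s,0;x,y)$ and $S_2(t;y)=H(0,t;x,y)$ satisfy the exclusion restriction of Hiabu et al. (2023). Conversely, it follows from their restriction combined with any copula that is free of $z$.

**Assumption 2** (Spanning). *For $j=1,2$ and every $t_0\in(0,1)$ there are an open interval $I\ni t_0$ and a set $\mathcal U_j\subseteq\mathcal Z_j$ with the following property. For each $s\in I$ and $x\in\mathcal U_j$ there are signed measures $\mu_t$, $t\in I$, with uniformly bounded total variation and supports in a common compact subset of $\mathcal Z_j$, such that*
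$$S_j(s;x,v)=\int S_j(t;x',v)\,\mu_t(dx')\quad\text{for $G$-almost all }v. \tag{2}$$
*In addition, one of the following holds.*

*(a) $\mathcal U_j=\mathcal Z_j$ for all $j$ and $t_0$.*

*(b) The $\mathcal Z_j$ are open and connected, the $\mathcal U_j$ are nonempty and open, and $H(s,t;\cdot,\cdot)$ is real analytic for all $s,t\in(0,1)$.*

This is the relevance condition for the covariates. The weights $\mu_t$ are unknown and may be negative, but they must not depend on the type. Nothing is required at $t=0$, and no covariate value has to switch a risk off.

Write $\pi(t;z)=\Pr(T>t\mid z)$, and let $f_j(t;z)$ be the density of $\Pr(T\le t,\Delta=j\mid z)$. Under Assumption 1(ii),
$$\pi(t;z)=H(t,t;z),\qquad f_1(t;z)=-\frac{\partial H}{\partial s}(t,t;z),\qquad f_2(t;z)=-\frac{\partial H}{\partial t}(t,t;z) \tag{3}$$
(Tsiatis, 1975). By continuity, the distribution of the observables determines these functions for all $t\in(0,1)$ and all $z$.

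## 3 Identifiability under exclusion restrictions

Let $H$ and $\tilde H$ be two models with the same observable distribution, and put $D=H-\tilde H$. By (3), $D$ and its first derivatives in the durations vanish on the diagonal. Assumption 1(ii) and the mean value theorem therefore give
$$D(t,t';x,y)=o(|t'-t|)\quad\text{as }t'\to t, \tag{4}$$
uniformly for $(x,y)$ in a compact set. The task is to pass from (4) to $D=0$.

**Theorem 1.** *Suppose that two models satisfy Assumption 1 and the same version, (a) or (b), of Assumption 2. Their type spaces may differ. If they have the same observable distribution, they have the same $H$ on $[0,1)^2\times\mathcal Z_1\times\mathcal Z_2$. In particular, both margins are identifiable on $[0,1)$.*

We say that a function $g(t,x)$ on $(0,1)\times\mathcal Z_j$ *obeys the relations* of a model for risk $j$ if it satisfies all the equations (2) of that model in place of $S_j(\cdot;\cdot,v)$. By (1) and Fubini's theorem, $H$ obeys its own relations for risk 1 in $(s,x)$, and for risk 2 in $(t,y)$.

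**Lemma 1.** *Let $g$ obey the relations of a model for risk $j$, and in case (b) let it be analytic in $x$. If $g(t,\cdot)=0$ for one $t\in(0,1)$, then $g=0$.*

**Proof of Lemma 1:** Suppose that $g(t,\cdot)=0$ at one point of an interval $I$ from Assumption 2. By (2), $g(s,\cdot)$ vanishes on $\mathcal U_j$ for every $s\in I$, and hence on $\mathcal Z_j$. Thus the set $\{t:g(t,\cdot)=0\}$ and its complement in $(0,1)$ are both open. $\square$

**Proof of Theorem 1:** Assumption 2 is preserved when $I$ shrinks. For each $t_0$ we may therefore use one interval $I\subset(0,1)$ for both risks and both models.

*Step 1: the models agree near the diagonal.* Fix $s,u\in I$, $x\in\mathcal U_1$ and $y\in\tilde{\mathcal U}_2$. Let $\mu_t$ be the measures of the first model for risk 1 at $(s,x)$. Let $\nu_t$ be the measures of the second model for risk 2 at $(u,y)$. We may take $\mu_s=\delta_x$ and $\nu_u=\delta_y$. Define
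$$q(t)=\iint\pi(t;x',y')\,\mu_t(dx')\,\nu_t(dy'),\qquad t\in I.$$
Let $t,t'\in I$. Computing $\pi$ from the first model gives
$$q(t')=\int H(s,t';x,y')\,\nu_{t'}(dy')=\iint H(t,t';x',y')\,\mu_t(dx')\,\nu_{t'}(dy'). \tag{5}$$
Computing it from the second model gives
$$q(t)=\int\tilde H(t,u;x',y)\,\mu_t(dx')=\iint\tilde H(t,t';x',y')\,\mu_t(dx')\,\nu_{t'}(dy'). \tag{6}$$
Hence $q(t')-q(t)$ is the integral of $D(t,t';\cdot,\cdot)$ with respect to $\mu_t\otimes\nu_{t'}$. These measures have bounded variation and are supported in a fixed compact set. By (4), $q(t')-q(t)=o(|t'-t|)$. So $q$ has derivative zero everywhere on $I$ and is constant.

By (5), $q(u)=H(s,u;x,y)$. By (6), $q(s)=\tilde H(s,u;x,y)$. Thus $D=0$ on $I^2\times\mathcal U_1\times\tilde{\mathcal U}_2$. In both cases (a) and (b) it follows that $D=0$ on $I^2\times\mathcal Z_1\times\mathcal Z_2$.

*Step 2: the second model obeys the relations of the first.* Fix $s,t\in I$ and $x\in\mathcal U_1$, and put
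$$g(u,y)=\tilde H(s,u;x,y)-\int\tilde H(t,u;x',y)\,\mu_t(dx').$$
This function obeys the relations of the second model for risk 2. In case (b) it is analytic in $y$, because $\mu_t$ has compact support. For $u\in I$, Step 1 allows us to replace $\tilde H$ by $H$, which gives $g(u,\cdot)=0$. Lemma 1 yields $g=0$.

*Step 3: the models agree everywhere.* Fix $u\in(0,1)$ and $y$. By Step 2, the function $(s,x)\mapsto D(s,u;x,y)$ obeys the relations of the first model for risk 1. It vanishes at $s=u$, so it vanishes identically by Lemma 1. Right continuity extends $D=0$ to $s=0$ and $u=0$. $\square$

**Corollary 1.** *Theorem 1 holds for any number $J\ge2$ of risks with covariates $z_1,\dots,z_J$, if (1) is replaced by $H=\int\prod_jS_j(t_j;z_j,v)\,G(dv)$ and the support condition and Assumptions 1(ii) and 2 are imposed on all $J$ risks.*

**Proof of Corollary 1:** The data again determine $H$ and its first derivatives on the diagonal. The duration $\min_{j\ge2}T_j$, with covariate $(z_2,\dots,z_J)$, satisfies (2) with product measures. Step 1 therefore gives $D(s,u,\dots,u;z)=0$ for $s,u\in I$.

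The function $g$ of Step 2 now has $J-1$ duration arguments, and it vanishes when they all equal some $u\in I$. Applying Lemma 1 to one argument after another gives $g=0$. So $D$ obeys the relations of the first model for risk 1, and by symmetry for every risk. Starting from the diagonal, $J$ further applications of Lemma 1 give $D=0$. $\square$

We now verify Assumption 2 in three classes of models.

**Example 1** (Finitely many types). Let $V\in\{1,\dots,K\}$, as in Heckman and Singer (1984), but let the $S_j(t;x,k)$ be nonparametric and continuous in $t$. Suppose that the $K$ functions $S_j(t;\cdot,k)$ are linearly independent for each $j$ and $t\in(0,1)$. Choose $x_1,\dots,x_K$ such that the matrix $(S_j(t_0;x_i,k))_{i,k}$ is invertible. Its inverse stays bounded for $t$ near $t_0$. Solving (2) for weights on these $K$ points gives version (a). The number $K$ need not be known.

**Example 2** (Multivariate frailty). Let $V=(V_1,V_2)$ have any distribution on $[0,\infty)^{p_1+p_2}$, and let
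$$S_j(t;x,v)=\exp\{-\Lambda_{j0}(t;x)-v_j^\top\Lambda_j(t;x)\}.$$
Let the unknown cumulative hazards be continuously differentiable in $(t,x)$ and analytic in $x$ on an open connected $\mathcal Z_j$. Let the $p_j$ components of $\Lambda_j$ be positive for $t>0$. Suppose that, for each $t\in(0,1)$, the matrix $\partial\Lambda_j/\partial x$ has rank $p_j$ at some $x$.

Near such a point, the implicit function theorem gives $x_t$ with $\Lambda_j(t;x_t)=\Lambda_j(s;x)$. Then (2) holds with
$$\mu_t=\exp\{\Lambda_{j0}(t;x_t)-\Lambda_{j0}(s;x)\}\,\delta_{x_t}.$$
The Laplace transform of $V$ is analytic on the open orthant, so version (b) holds. No moment of $V$ is needed, and the $\mathcal Z_j$ may be arbitrarily small.

The choice $\Lambda_j=tx$ gives additive hazards with correlated random coefficients. The choice $\Lambda_{j0}=0$, $p_j=1$, $V_1=V_2$ gives the Archimedean frailty copulas, including the simulation design of Hiabu et al. (2023).

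**Example 3** (Bernstein copulas). Let $H=\sum_{k,l=1}^m w_{kl}\,P_k(S_1(s;x))\,P_l(S_2(t;y))$. Here $P_k$ is the Beta$(k,m+1-k)$ distribution function, and the unknown $w_{kl}\ge0$ have row and column sums $1/m$. As $m$ varies, these copulas are dense among all copulas (Sancetta and Satchell, 2004). Take $V=(k,l)$. Each $P_k$ is a polynomial of degree $m$ that vanishes at zero. If $S_j(t;\cdot)$ takes at least $m$ distinct positive values for each $t\in(0,1)$, Lagrange interpolation gives version (a).

In instrumental variable models it is customary to assume only that the relevant span is dense. This completeness condition cannot replace Assumption 2. The proof is in the Appendix.

**Proposition 1.** *There are two models that satisfy Assumption 1 and have the same observable distribution but different margins, although in both of them $\{S_j(t;x,\cdot):x\in\mathcal Z_j\}$ spans a dense subspace of $L^2(G)$ for $j=1,2$ and all $t\in(0,1)$.*

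For finitely many types we can say how much covariate variation is needed. Let $\mathcal Z_j$ have $m_j<\infty$ points. A *$K$-type model* has $\Pr(V=k)=w_k>0$ for $k=1,\dots,K$, and functions $S_j(\cdot;x,k)$ that are continuously differentiable on $[0,1]$. Types may coincide, so models with fewer types are included. Define the matrices
$$A(t)=(S_1(t;x,k))_{x,k},\qquad B(t)=(S_2(t;y,k))_{y,k},\qquad C(t)=\operatorname{diag}(w)B(t)^\top .$$
Arrange $H,\pi,f_1,f_2$ as $m_1\times m_2$ matrices $H,\Pi,F_1,F_2$. With a dot for the time derivative,
$$H(s,t)=A(s)C(t),\qquad \Pi=AC,\qquad F_1=-\dot AC,\qquad F_2=-A\dot C. \tag{7}$$
The condition of Example 1 says that the observable matrix $\Pi(t)$ has rank $K$.

For a continuously differentiable invertible $K\times K$ matrix $M(t)$, consider $\tilde A=AM$ and $\tilde C=M^{-1}C$. Then
$$\tilde\Pi=\Pi,\qquad F_1-\tilde F_1=\tilde F_2-F_2=A\dot MM^{-1}C. \tag{8}$$
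Call a model *positive* if all type-specific densities and survival functions are positive on $[0,1]$. If the model is positive, $M(0)=\mathrm{Id}$, and $M$ is close to $\mathrm{Id}$ in the $C^1$ norm, then $(\tilde A,\tilde C)$ is again a $K$-type model with weights $w$. Its first margin is $A(s)M(s)w$.

**Theorem 2.** *Consider a $K$-type model.*

*(i) Suppose that $\Pi(t)$ has rank $K$ for a dense set of $t\in(0,1)$, and that at each $t\in(0,1)$ at least one of $A(t)$ and $B(t)$ has rank $K$. Then every $K$-type model with the same observable distribution has the same $H$.*

*(ii) Suppose that the model is positive, and that the columns of $A$, and those of $B$, are linearly independent as functions of $t$ on every interval. If $\Pi(t)$ has rank below $K$ on some interval, there is a $K$-type model with the same observable distribution and a different margin. This is always the case if $\min\{m_1,m_2\}<K$.*

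Part (i) places no rank condition on the competing model. Part (ii) with $m_2=1$ shows that a single excluded covariate fails already for two types, whatever its finite number of values.

**Proof of Theorem 2:** (i) Let $O$ be the open dense set on which $\Pi$ has rank $K$, and let $(\tilde A,\tilde C)$ be a competing model. On $O$, all four matrices $A,C,\tilde A,\tilde C$ have rank $K$. Hence $\tilde A=AM$ and $\tilde C=M^{-1}C$, where $M=A^+\tilde A$, $M^{-1}=\tilde CC^+$, and $+$ denotes the Moore–Penrose inverse. By (8), $\dot M=0$ on $O$.

Near any $t_0\in(0,1)$, either $A$ or $C$ has full rank. Accordingly, $A^+\tilde A$ or $\tilde CC^+$ is continuously differentiable there. Its derivative vanishes on a dense set, so it is constant near $t_0$. Since $(0,1)$ is connected and $O$ is dense, $M$ takes a single value on $O$. Therefore $\tilde H=H$ on $O^2$, and by continuity everywhere.

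(ii) At each point of the interval, $A$ or $B$ has rank below $K$. Full rank is an open condition, so one of them, say $A$, has rank below $K$ throughout a subinterval. On a smaller interval its rank is constant, and there is a continuous vector $e(t)\ne0$ with $A(t)e(t)=0$.

Fix an interior point $t_0$ of this interval. By linear independence there is $s\in(t_0,1)$ with $A(s)e(t_0)\ne0$. Choose a continuous $\rho\ge0$, supported in $(0,s)$ and so close to $t_0$ that $\int\rho(t)A(s)e(t)\,dt\ne0$. Let $M$ solve
$$\dot M=\eta\,\rho\,e\,\mathbf 1^\top M,\qquad M(0)=\mathrm{Id}.$$
For small $\eta>0$ this defines a $K$-type model. Since $A\dot M=0$, it has the same observable distribution by (8). Its first margin at $s$ is
$$A(s)M(s)w=A(s)w+\eta\int\rho(t)A(s)e(t)\,dt+O(\eta^2),$$
which differs from $A(s)w$ for small $\eta$. $\square$

## 4 Estimation

We consider a $K$-type model with known $K$ and $m_1=m_2=K$. This also covers continuous covariates that are independent of each other. Grouping each of them into $K$ classes gives an exact $K$-type model, with the $S_j$ averaged within classes.

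If $\Pi(s)$ is invertible for $s>0$, then (7) gives
$$\frac{\partial H(s,t)}{\partial s}=-F_1(s)\,\Pi(s)^{-1}H(s,t),\qquad H(t,t)=\Pi(t). \tag{9}$$
For $t>0$ this is a linear differential equation whose coefficient and initial value are observable. The matrix $F_1\Pi^{-1}$ takes the place of the cause-specific hazard.

Suppose that we have $N$ independent observations, and condition on their covariates. Let $\hat\Pi(u)_{xy}$ be the fraction of cell $(x,y)$ with $T>u$. Let $\hat Q(u)_{xy}$ be the fraction with $T\le u$ and $\Delta=1$. The sample version of (9) is the *matrix Kaplan–Meier estimator*
$$\hat H(s,t)=\prod_{t<u\le s}\Big[\mathrm{Id}-\{\hat Q(u)-\hat Q(u-)\}\,\hat\Pi(u-)^{+}\Big]\;\hat\Pi(t),\qquad 0<t\le s\le1. \tag{10}$$
The product runs over the failures from risk 1, with later factors on the left. For $s<t$ the roles of the risks are exchanged. For $K=1$ the product is the usual product-limit estimator.

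The margin corresponds to $t=0$, where $\Pi(0)=\mathbf 1\mathbf 1^\top$ is singular for $K\ge2$. We reach it by extrapolation. For a bandwidth $h$ and $p=\lceil\beta\rceil$, with $\beta$ as below, put
$$\hat S_1(s;x)=\frac1K\sum_{y}\sum_{l=1}^p(-1)^{l-1}\binom pl\hat H(s,lh)_{xy},\qquad s\ge ph.$$
The second margin is treated symmetrically.

Let $\|\cdot\|$ be the Frobenius norm. Let $\|\cdot\|_\beta$ be the Hölder norm on $[0,1]$, which bounds the derivatives up to order $p-1$ and the Hölder constant of order $\beta-p+1$ of the last one. We use the following conditions, with constants $\beta>1$, $r\ge1$ and $L$.

- **A1** Every cell contains at least $N/L$ observations.
- **A2** For all $j,x,k$ we have $w_k\ge1/L$, $S_j(1;x,k)\ge1/L$ and $\|S_j(\cdot;x,k)\|_\beta\le L$.
- **A3** For $t\in(0,1]$, the matrices $A(t)$ and $B(t)$ have inverses of norm at most $Lt^{-r}$.

Suppose that $\Pi(t)$ is invertible on $(0,1]$. Then A3 holds for some $r$ and $L$ whenever $A$ and $B$ are analytic at zero. The nondegenerate case is $r=1$. It holds if, for each risk, the type-specific hazards $\lambda_{xk}$ at time zero have an invertible matrix of contrasts
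$$\Gamma=(\lambda_{xk}-\lambda_{x1}-\lambda_{1k}+\lambda_{11})_{x,k\ge2}.$$
To see this, subtract the first row of $A(t)$ from the other rows, and then the first column from the other columns. The diagonal blocks become $1+O(t)$ and $-t\Gamma+o(t)$, and the other blocks are $O(t)$. For $K=2$ the condition says that the covariate changes the initial hazards of the two types by different amounts.

**Theorem 3.** *Assume A1, and let $\mathcal P$ be the class of $K$-type models that satisfy A2 and A3.*

*(i) For each fixed $t>0$, $\sup_{t\le s\le1}\|\hat H(s,t)-H(s,t)\|=O_p(N^{-1/2})$. With $h=N^{-1/(2\beta+6r-5)}$,*
$$\sup_{ph\le s\le1}\max_x|\hat S_1(s;x)-S_1(s;x)|=O_p\big(N^{-\beta/(2\beta+6r-5)}\big).$$
*Both bounds hold uniformly over $\mathcal P$.*

*(ii) Let $r=1$ and $K\ge2$, and let $L$ be sufficiently large. For each $s\in(0,1]$ there is $c_0>0$ such that, for all large $N$ and every estimator $\check S$,*
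$$\sup_{\mathcal P}\Pr\Big(\max_x|\check S(x)-S_1(s;x)|\ge c_0N^{-\beta/(2\beta+1)}\Big)\ge\frac14 .$$

Thus $N^{-\beta/(2\beta+1)}$ is the minimax rate for $r=1$. We do not claim optimality for $r>1$.

**Proof of Theorem 3:** (i) The first bound follows from Lemma 2 in the Appendix. For the second, the choice of $h$ gives
$$(Nh^{6r-5})^{-1/2}=h^\beta,\qquad Nh^{6r-3}=h^{2-2\beta}\to\infty.$$
By Lemma 2 with $t=h,\dots,ph$, replacing $\hat H$ by $H$ in $\hat S_1$ changes it by $O_p(h^\beta)$, uniformly in $s$. The remaining error is, up to sign, an average over $y$ of the $p$-th difference with step $h$ of $t\mapsto H(s,t)_{xy}$ at zero. By A2 it is $O(h^\beta)$.

(ii) We start from a positive model that satisfies A2 and A3 with $L/2$ in place of $L$. One exists for large $L$: take $w_k=1/K$ and
$$A(t)=B(t)=e^{-t}\{\mathbf 1\mathbf 1^\top-(1-e^{-t})\mathrm{Id}\}. \tag{11}$$
The eigenvalues of this symmetric matrix are $e^{-t}(K-1+e^{-t})$ and $-e^{-t}(1-e^{-t})$.

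Fix a vector $d\ne0$ with $\mathbf 1^\top d=0$, and a smooth function $g$ with $g(0)=0$ and $g=1$ on $[1,\infty)$. Put
$$h=N^{-1/(2\beta+1)},\qquad\rho(t)=\eta h^\beta g(t/h),\qquad M(t)=\mathrm{Id}+\rho(t)\,d\mathbf 1^\top .$$
Below, $c$ denotes constants that do not depend on $N$ or $\eta$. We have $M^{-1}=\mathrm{Id}-\rho\,d\mathbf 1^\top$ and $\|\rho\|_\beta\le c\eta$. For small $\eta$, the model $(AM,M^{-1}C)$ therefore belongs to $\mathcal P$ for every $N$.

By (8), the two models have the same $\Pi$, and their subdensities differ by $\pm\dot\rho\,Ad\,\mathbf 1^\top C$. This difference vanishes for $t>h$. Since $A(0)d=0$, we have $\|A(t)d\|\le ch$ on $[0,h]$, so the difference is at most $c\eta h^\beta$ there. The subdensities of the starting model are bounded away from zero. The $\chi^2$ divergence of one observation is thus at most $c\eta^2h^{2\beta+1}=c\eta^2/N$. The total variation distance between the two samples is at most $\frac12(e^{c\eta^2}-1)^{1/2}$, which is below $1/2$ for small $\eta$. Every test between the two models then errs with probability at least $1/4$ under one of them.

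For $h\le s$, the first margins at $s$ differ by $\eta h^\beta A(s)d$, and $A(s)d\ne0$ by A3. Applying the testing bound to the test that selects the margin closest to $\check S$ proves the claim with $c_0=\frac\eta2\max_x|(A(s)d)_x|$. $\square$

## 5 An illustration

We use a closed-form example to compare the model with the copula approach. The finite sample behaviour of the estimator is not studied here.

Take (11) with $K=2$. The two types are equally likely, and risk $j$ has hazard 2 if $z_j=V$ and hazard 1 otherwise. With $a(t)=(e^{-t}+e^{-2t})/2$ and $b(t)=(e^{-t}-e^{-2t})/2$,
$$H(s,t;x,y)=a(s)a(t)\pm b(s)b(t),$$
where the sign is positive if $x=y$ and negative otherwise. Both margins equal $a$. The covariates act only on the dependence.

No copula that is free of $z$ can reproduce these data under the exclusion restrictions. Indeed, $\pi(t;1,1)>\pi(t;1,2)$ would require $S_2(t;1)>S_2(t;2)$, while $\pi(t;2,2)>\pi(t;2,1)$ would require the opposite. The ordinary Kaplan–Meier estimator within a cell converges to $(a^2\pm b^2)^{1/2}$. At $t=1$ this is $0.277$ or $0.223$, against the true value $0.252$.

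The matrices $\Pi$ and $F_1$ share the eigenvectors $(1,1)^\top$ and $(1,-1)^\top$. Their eigenvalues are $2a^2,2b^2$ and $-2a\dot a,-2b\dot b$, respectively. Equation (9) therefore returns the eigenvalues $2a(s)a(t)$ and $2b(s)b(t)$ of $H(s,t)$. The second eigenvalue of $\Pi(t)$ is of order $t^2$ near zero, which is the case $r=1$ of Theorem 3.

## References

Abbring, J.H. and Van den Berg, G.J. (2003) The identifiability of the mixed proportional hazards competing risks model. *Journal of the Royal Statistical Society B*, 65, 701–710.

Akhmedov, I. (2026) Refutable exclusion restrictions in competing risks with categorical covariates. arXiv:2609.28866.

Andersen, P.K., Borgan, Ø., Gill, R.D. and Keiding, N. (1993) *Statistical Models Based on Counting Processes*. Springer.

Cox, D.R. (1962) *Renewal Theory*. Methuen.

Czado, C. and Van Keilegom, I. (2023) Dependent censoring based on parametric copulas. *Biometrika*, 110, 721–738.

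Delaigle, A., Hall, P., Huang, W. and Kneip, A. (2021) Estimating the covariance of fragmented and other related types of functional data. *Journal of the American Statistical Association*, 116, 1383–1401.

Descary, M.-H. and Panaretos, V.M. (2019) Recovering covariance from functional fragments. *Biometrika*, 106, 145–160.

Hahn, J. (1994) The efficiency bound of the mixed proportional hazard model. *Review of Economic Studies*, 61, 607–629.

Heckman, J.J. and Honoré, B.E. (1989) The identifiability of the competing risks model. *Biometrika*, 76, 325–330.

Heckman, J.J. and Singer, B. (1984) A method for minimizing the impact of distributional assumptions in econometric models for duration data. *Econometrica*, 52, 271–320.

Hiabu, M., Lo, S.M.S. and Wilke, R.A. (2023) Identifiability and estimation of the competing risks model under exclusion restrictions. arXiv:2309.01465.

Horowitz, J.L. (1999) Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. *Econometrica*, 67, 1001–1028.

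Lee, S. and Lewbel, A. (2013) Nonparametric identification of accelerated failure time competing risks models. *Econometric Theory*, 29, 905–919.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E.J. (2018) Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 987–993.

Sancetta, A. and Satchell, S. (2004) The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory*, 20, 535–562.

Shih, J.-H., Lo, S.M.S. and Wilke, R.A. (2026) Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

Tedesco, L. (2026) Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975) A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences*, 72, 20–22.

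Ying, A. (2024) Proximal survival analysis to handle dependent right censoring. *Journal of the Royal Statistical Society B*, 86, 1414–1434.

## Appendix

Throughout, $c$ denotes constants that depend only on $K$, $L$, $\beta$ and $r$. A subscript minus denotes a left limit, and $\circ$ is the entrywise product.

**Lemma 2.** *Assume A1–A3. For all $t\in(0,1]$ and $\xi>0$,*
$$\Pr\Big(\sup_{t\le s\le1}\|\hat H(s,t)-H(s,t)\|>\xi\,(Nt^{6r-5})^{-1/2}\Big)\le\frac c{\xi^2}+\frac c{Nt^{6r-3}} .$$

**Proof of Lemma 2:** The coefficient in (9) is unbounded near zero. We remove it by multiplying the estimator by $A^{-1}$, and then control what remains with martingale inequalities.

*Step 1: the empirical errors.* Let $R=\hat\Pi-\Pi$. By A2, the entries of $\Pi$ are bounded away from zero and $1-\Pi(u)_{xy}\le cu$. Each $R_{xy}/\Pi_{xy}$ is a martingale in the filtration of the observed failures. Doob's inequality gives
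$$\mathbb E\sup_{u\le v}\|R(u)\|^2\le cv/N. \tag{12}$$

Let $\lambda=(f_1/\pi)_{xy}$ be the bounded matrix of cause-specific hazards of risk 1. The counting process decomposition (Andersen et al., 1993, Chapter II) gives
$$d\hat Q=\lambda\circ\hat\Pi_-\,du+d\mathcal M=(F_1+\lambda\circ R_-)\,du+d\mathcal M. \tag{13}$$
The entries of $\mathcal M$ are orthogonal martingales whose predictable variations have density at most $c/N$. For bounded predictable matrix processes $\Phi$ and $\Psi$, Doob's inequality therefore yields
$$\mathbb E\sup_s\Big\|\int_t^s\Phi\,d\mathcal M\,\Psi\Big\|^2\le\frac cN\,\mathbb E\int_t^1\|\Phi\|^2\|\Psi\|^2\,du. \tag{14}$$

*Step 2: stopping.* For a small $\delta>0$, to be fixed below, define the stopping time
$$\sigma=\inf\{u\in[t,1]:\|R(u)\|>\delta t^{3r-2}u\}\wedge1 .$$
Applying (12) and Markov's inequality on the intervals $[2^lt,2^{l+1}t]\cap[t,1]$ gives
$$\Pr(\sigma<1)\le\sum_{l\ge0}\frac{c\,2^{l+1}t}{N\delta^2t^{6r-4}4^lt^2}\le\frac c{\delta^2Nt^{6r-3}}. \tag{15}$$

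Put $\hat C(u)=A(u)^{-1}\hat\Pi(u-)$, so that $\hat C=C(\mathrm{Id}+C^{-1}A^{-1}R_-)$. For $t<u\le\sigma$, A2 and A3 give
$$\|C^{-1}A^{-1}R_-\|\le c\delta t^{3r-2}u^{1-2r}\le c\delta,$$
which is at most $1/2$ for small $\delta$. Hence $\hat C(u)$ and $\hat\Pi(u-)$ are invertible. Also,
$$C(u)^{-1}C(t)=\mathrm{Id}+C(u)^{-1}\{C(t)-C(u)\},\qquad\|C(t)-C(u)\|\le cu.$$
It follows that, for $t<u\le\sigma$,
$$\|\hat C(u)^{-1}\|\le cu^{-r},\qquad\|\hat C(u)^{-1}C(t)\|\le cu^{1-r}. \tag{16}$$

*Step 3: an exact equation for the error.* Let $X(u)=A(u)^{-1}\hat H(u,t)$ and $Y(u)=X(u)-C(t)$. Then
$$\hat H(u,t)-H(u,t)=A(u)Y(u),\qquad Y(t)=A(t)^{-1}R(t).$$
On $(t,\sigma]$, equation (10) reads $d\hat H=-d\hat Q\,\hat\Pi_-^{-1}\hat H_-$. The product rule gives
$$dX=-A^{-1}\big(d\hat Q+\dot A\hat C\,du\big)\hat C^{-1}X_- .$$
By (7), $\dot A\hat C=-F_1+\dot AA^{-1}R_-$. The term $F_1$ cancels against (13), and we obtain
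$$dY=-A^{-1}\big(d\mathcal M+\Theta\,du\big)\hat C^{-1}\{C(t)+Y_-\},\qquad\Theta=\lambda\circ R_-+\dot AA^{-1}R_- . \tag{17}$$
Here $\|\Theta(u)\|\le cu^{-r}\|R(u-)\|$.

*Step 4: bounds.* Let $\gamma^2=\mathbb E\sup_{t\le u\le\sigma}\|Y(u)\|^2$. This is finite, because up to time $\sigma$ the product (10) has at most $N$ factors, each bounded by a nonrandom constant.

Integrating (17) writes $Y$ as a sum of five terms. We bound the $L^2$ norm of the supremum over $[t,\sigma]$ of each, using A3 and (16).

1. By (12), the initial value contributes at most $cN^{-1/2}t^{1/2-r}$.
2. By (14), the term with $d\mathcal M$ and $C(t)$ contributes at most
$$cN^{-1/2}\Big(\int_t^1u^{2-4r}du\Big)^{1/2}\le cN^{-1/2}t^{3/2-2r}.$$
3. By (12) and Minkowski's inequality, the term with $\Theta$ and $C(t)$ contributes at most
$$cN^{-1/2}\int_t^1u^{3/2-3r}du\le cN^{-1/2}t^{5/2-3r}.$$
4. By (14), the term with $d\mathcal M$ and $Y_-$ contributes at most
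$$c\gamma N^{-1/2}\Big(\int_t^1u^{-4r}du\Big)^{1/2}\le c\gamma\,(Nt^{4r-1})^{-1/2}.$$
5. By the definition of $\sigma$, the term with $\Theta$ and $Y_-$ contributes at most
$$c\gamma\,\delta t^{3r-2}\int_t^1u^{1-3r}du\le c\delta\gamma.$$

Since $r\ge1$ and $t\le1$, these bounds add up to
$$\gamma\le c\,(Nt^{6r-5})^{-1/2}+c\,\{(Nt^{6r-3})^{-1/2}+\delta\}\,\gamma,$$
where $c$ does not depend on $\delta$. Fix $\delta$ with $c\delta\le1/4$. We may assume that $c(Nt^{6r-3})^{-1/2}\le1/4$, since otherwise the lemma holds trivially after enlarging its constant. Then $\gamma\le2c(Nt^{6r-5})^{-1/2}$. As $A$ is bounded, Markov's inequality and (15) complete the proof. $\square$

**Proof of Proposition 1:** Let $\mathcal Z_1=\mathcal Z_2=\{0,1,2,\dots\}$, and let $V$ be uniform on $(0,1)$. Mapping the Hermite functions to the nonconstant Walsh functions defines an isometry $f\mapsto f^*$ from $L^2(\mathbb R)$ onto the mean-zero functions in $L^2(G)$. Schwartz functions have rapidly decreasing Hermite coefficients, so this map is continuous from the Schwartz space to the bounded functions.

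Let $\psi_0=0$. Choose smooth $\psi_1,\psi_2,\dots$ with dense span in $L^2(\mathbb R)$, each compactly supported in $(-\infty,0)$ or in $(0,\infty)$. Call the index *left* in the first case. Write $\psi_{x,t}=\psi_x(\cdot-t)$. Let $\omega\ne0$ be smooth and supported in $(1/2,3/4)$. Let $\chi$ be smooth, with $\chi(0)=0$ and $\chi=1$ on $[1/4,1]$. Define
$$S_1(t;x,\cdot)=e^{-t}\{1+\chi(t)\omega^*\}+a_x\,t\,\psi_{x,t}^*,$$
$$S_2(t;y,\cdot)=e^{-t}+b_y\,t\,\{\psi_{y,t}^*-\chi(t)\langle\omega,\psi_{y,t}\rangle\}.$$
If $\omega$ and the constants $a_x,b_y>0$ are small enough, these are survival functions on $[0,1]$. For each $t>0$, both families have a span that contains the constants and all $\psi_{x,t}^*$, and is therefore dense. From (1),
$$H(s,t;x,y)=e^{-s-t}+b_y\,te^{-s}\{\chi(s)-\chi(t)\}\langle\omega,\psi_{y,t}\rangle+a_xb_y\,st\,\langle\psi_{x,s},\psi_{y,t}\rangle .$$

The second model doubles $a_x$ for left $x$ and halves $b_y$ for left $y$. We take the $a_x$ small enough for both models. The second term of $H$ changes only for left $y$. It then vanishes for $|s-t|<1/4$: the inner product is zero if $t\le1/2$, and $\chi(s)=\chi(t)$ otherwise. The third term changes only if exactly one of $x$ and $y$ is left, and it then vanishes for $s$ near $t$. By (3), the two models have the same observable distribution.

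At $t=7/8$, density of the span gives a left $y$ with $\langle\omega,\psi_{y,t}\rangle\ne0$. The margin $S_2(t;y)=e^{-t}-b_yt\langle\omega,\psi_{y,t}\rangle$ therefore differs between the two models. $\square$
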